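# Worst-case order of the feasible primal-dual interior-point method with concave constraints and dependent gradients

Claude

*Autonomous unpublished manuscript*

**Abstract** Silva, Soares, and Vicente proved that the feasible primal-dual interior-point method is locally q-quadratic at a nondegenerate solution with concave binding inequalities. Their barrier parameter may be any $\mu_k=O(\phi_k^2)$, where $\phi_k$ is the KKT residual. We show that linear independence cannot be weakened to the Mangasarian–Fromovitz condition in this theorem, and we measure the loss.

We keep concavity, strict complementarity, and second order sufficiency, start from a centered point near the solution, and use a standard neighborhood rule for the step size. For $\mu_k=c\phi_k^p$ with $2\le p\le 9/4$, the worst-case order of the residuals is exactly $(3+\sqrt{9-4p})/2$. For $p>9/4$, no uniform superlinear estimate holds.

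With another choice of $\mu_k\le\phi_k^2$, the primal-dual iterates can converge only linearly, although every step is a full Newton step. The examples are strictly regular convex quadratic programs to which redundant concave constraints have been added. They use specially chosen starting points and also apply to the original ratio test when its step fraction is close enough to one.

## 1 Introduction

The quadratic local convergence of primal-dual interior-point methods for nonlinear programming goes back to El-Bakry et al. [1] and Yamashita and Yabe [11]. Methods that keep nonlinear inequalities strictly satisfied were analyzed by Gould et al. [2] and Tits et al. [8]. Silva, Soares, and Vicente [7] studied the plainest such method, which uses no slack variables and no corrections to the Newton step. They showed that it is q-quadratic when the binding inequalities are concave. Their theorem assumes linear independence of the binding gradients (LICQ), strict complementarity, and second order sufficiency. It asks only that the barrier parameter be $O(\phi_k^2)$, where $\phi_k$ is the norm of the KKT residual.

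For other primal-dual methods, LICQ is known to be dispensable. Ralph and Wright [6] obtained superlinear convergence for monotone problems with dependent constraints. Wright [10] extended their main step estimate to nonconvex problems, for centered iterates and under the Mangasarian–Fromovitz condition (MFCQ). Vicente and Wright [9] proved a q-quadratic rate under MFCQ by perturbing the Newton matrix. Yamashita and Yabe [12] obtained a quadratic rate without LICQ by controlling the barrier parameter and the line search. On the negative side, Newton methods can be slowed by attraction to multipliers that violate second order sufficiency [4].

In this paper we determine what happens to the theorem of [7] under MFCQ. For $2\le p\le 9/4$, let

$$
\lambda(p)=\frac{3+\sqrt{9-4p}}{2},
$$

the larger root of $\lambda(3-\lambda)=p$. It decreases from $2$ to $3/2$. The other assumptions of [7] are retained, and all starting points are centered and near the solution. We prove the following.

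- With $\mu_k=c\phi_k^p$, $2\le p\le 9/4$, and a neighborhood rule for the step size, the residuals converge with order at least $\lambda(p)$ (Theorem 3.1).
- One problem in twenty variables, with its objective suitably scaled, has runs of order exactly $\lambda(p)$ for every such $p$. For $p=2$, its residuals fail to be q-quadratic from an open set of starting points (Theorem 4.1).
- On the same problem, another rule with $\mu_k\le\phi_k^2$ gives a run whose primal-dual iterates converge only linearly (Theorem 4.1).
- For each $p>9/4$, there is a problem with runs, arbitrarily near the solution, in which some iteration reduces the residual by at most a fixed factor (Theorem 5.1).

Thus a smaller barrier parameter, which is harmless under LICQ, can make the method slower. Second order sufficiency holds at every multiplier of our examples, so the mechanism differs from that of [4]. We are not aware of earlier lower bounds of this kind.

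The exponent has a short explanation. After iteration $k-1$, a slack can be as small as $\mu_{k-1}$. Dependent constraints with such slacks turn a primal error $\phi_k$ into a multiplier step $\phi_k^2/\mu_{k-1}$. This leaves a new error of size $\phi_k^3/\mu_{k-1}$, and setting $\phi_{k+1}=\phi_k^\lambda$ gives $\lambda(3-\lambda)=p$. The difficulty is to make this happen at every iteration, because a pair of constraints that has just acted acquires a large slack. We therefore let the error travel around a ring of constraint pairs, each of which recovers before the error returns. The tridiagonal coupling is borrowed from lower bounds for first order methods [5].

Section 2 describes the method, and Sect. 3 proves the convergence theorem. Section 4 constructs the slow runs, and Sect. 5 treats $p>9/4$. Section 6 discusses the scope of the results.

## 2 The feasible method and two step size rules

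Consider the problem

$$
\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0, \tag{1}
$$

where the equalities may be absent. Write $w=(x,y,z)$, $s(x)=-g(x)$, and $\ell(w)=f(x)+h(x)^\top y+g(x)^\top z$. With $\circ$ denoting the componentwise product, let

$$
F(w)=\big(\nabla_x\ell(w),\ h(x),\ s(x)\circ z\big),\qquad \phi(w)=\|F(w)\|.
$$

A point is *interior* if $s(x)>0$ and $z>0$. The Newton step solves

$$
F'(w)\Delta w=-F(w)+\mu\bar e, \tag{2}
$$

where $\bar e=(0,0,e)$ and $e$ is a vector of ones.

**Algorithm 2.1** (Feasible method [7]) Given an interior point $w_0$, repeat for $k=0,1,\dots$

1. Select $\mu_k>0$.
2. Solve (2) at $w_k$, with $\mu=\mu_k$, for $\Delta w_k$.
3. Select $\alpha_k\in(0,1]$ such that $w_{k+1}=w_k+\alpha_k\Delta w_k$ is interior.

We write $\phi_k=\phi(w_k)$ and consider two rules for the last step.

**(N)** $\alpha_k$ is the largest number in $(0,1]$ for which $w_{k+1}$ is interior and $s(x_{k+1})\circ z_{k+1}\ge(\mu_k/2)e$.

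**(R)** $\alpha_k=\min\{1,\tau_k\alpha_k^{\max}\}$, where $0<1-\tau_k\le\mu_k$. Here $\alpha_k^{\max}\in(0,\infty]$ is the first step size at which a slack or a component of $z$ vanishes.

Rule (N) is a wide neighborhood rule. Rule (R) is the exact ratio test of [7], and it meets all the requirements of that paper when $\mu_k=O(\phi_k^2)$. Theorem 3.1 uses (N). The examples work for both rules.

We write $a\lesssim b$ for $a=O(b)$, and $a\asymp b$ if also $b=O(a)$. The *order* of a run is $\liminf_k\log\phi_{k+1}/\log\phi_k$.

## 3 Analysis of local convergence without linear independence

Let $w_*=(x_*,y_*,z_*)$ be a KKT point with a nonempty set $\mathcal B$ of binding inequalities. Only the second of the following assumptions differs from [7].

**(A1)** The functions $f,g,h$ have Lipschitz continuous second derivatives near $x_*$.

**(A2′)** MFCQ holds at $x_*$. In particular, $\nabla h(x_*)$ has full column rank.

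**(A3)** We have $s(x_*)+z_*>0$, and $\nabla^2_{xx}\ell(w_*)$ is positive definite on the subspace orthogonal to the gradients of the equalities and binding inequalities.

**(A4)** The functions $g_i$, $i\in\mathcal B$, are concave near $x_*$.

Put $\sigma(w)=\min_{i\in\mathcal B}s_i(x)$. An interior point is *$\gamma$-centered* if $\sigma(w)\ge\gamma\phi(w)$. Near $w_*$, the usual centrality conditions [10, (3.11)] imply this for some $\gamma>0$. Define

$$
\mathcal N=\{(0,n_y,n_z):\ \nabla h(x_*)n_y+\nabla g(x_*)n_z=0,\ (n_z)_i=0\text{ for }i\notin\mathcal B\}.
$$

The map $F$ vanishes on $\mathcal S=w_*+\mathcal N$, and the points of $\mathcal S$ near $w_*$ are KKT points.

The first lemma is a standard error bound (cf. [3, 10]). Its short proof supplies notation that we need.

**Lemma 3.1** *Under* A1 *and* A3, *we have $\ker F'(w_*)=\mathcal N$, and $\phi(w)\asymp\operatorname{dist}(w,\mathcal S)$ near $w_*$.*

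*Proof* Let $F'(w_*)q=0$. By strict complementarity, $(q_z)_i=0$ for $i\notin\mathcal B$, and $q_x$ is orthogonal to the gradients of the equalities and binding inequalities. Multiplying the first block by $q_x$ gives $q_x^\top\nabla^2_{xx}\ell(w_*)q_x=0$. Hence $q_x=0$ and $q\in\mathcal N$. The reverse inclusion is immediate.

Let $\hat w$ be the projection of $w$ onto $\mathcal S$. Then

$$
F(w)=F'(w_*)(w-\hat w)+O(\|w-w_*\|\,\|w-\hat w\|),
$$

and $w-\hat w$ is orthogonal to the kernel. This gives the error bound. □

The next proof separates the null space component of the multiplier step, as in [10, Sect. 4], but allows slacks much smaller than the residual.

**Lemma 3.2** *Assume* A1, A2′, A3, A4, *and fix $c>0$. Let $w$ be interior and sufficiently close to $w_*$, let $0<\mu\le c\phi(w)^2$, and suppose that*

$$
D=\phi(w)^2/\sigma(w)
$$

*is sufficiently small. Then* (2) *has a unique solution, rule* (N) *defines a step size $\alpha_N$, and*

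$$
\|\Delta w\|\lesssim D,\qquad 1-\alpha_N\lesssim D,\qquad \sigma(w+\alpha_N\Delta w)\gtrsim\mu .
$$

*Moreover, $\phi(w+\alpha\Delta w)\lesssim\phi(w)D$ for every $\alpha\in[\alpha_N,1]$.*

*Proof* By Lemma 3.1, both $x-x_*$ and the binding slacks are $O(\phi)$. In particular $\sigma\lesssim\phi\lesssim D$.

*The linear system.* Suppose that $F'(w)q=r$, and write $q=q^\perp+n$ with $n\in\mathcal N$ and $q^\perp\perp\mathcal N$. Since $F'(w)n=O(\phi\|n\|)$, Lemma 3.1 gives

$$
\|q^\perp\|\lesssim\|r\|+\phi\|n\|. \tag{3}
$$

Combine the equality rows, with weights $-n_y$, and the binding complementarity rows, with weights $(n_z)_i/z_i$. The result is

$$
-\big(\nabla h(x)n_y+\nabla g(x)n_z\big)^\top q_x+\sum_{i\in\mathcal B}\frac{s_i}{z_i}(n_z)_i(q_z)_i=O(\|r\|\,\|n\|).
$$

The vector in parentheses is $O(\phi\|n\|)$, and $q_x=q_x^\perp$. Also $\|n\|\lesssim\|n_z\|$ by A2′. Using (3), we obtain

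$$
\sigma\|n\|\lesssim\|r\|+\phi\|q^\perp\|\lesssim\|r\|+\phi^2\|n\|.
$$

Since $\phi^2=D\sigma$ and $D$ is small,

$$
\|n\|\lesssim\|r\|/\sigma,\qquad \|q^\perp\|\lesssim\|r\|\phi/\sigma .
$$

Taking $r=0$ shows that $F'(w)$ is nonsingular.

Now take $q=w+\Delta w-\hat w$. Then $r=F'(w)(w-\hat w)-F(w)+\mu\bar e=O(\phi^2)$, so $\|n\|\lesssim D$ and $\|q^\perp\|\lesssim\phi D$. It follows that $\|\Delta w\|\lesssim D$ and

$$
\operatorname{dist}(w+\alpha\Delta w,\mathcal S)\lesssim(1-\alpha)\phi+\phi D\qquad(0\le\alpha\le1). \tag{4}
$$

*The step size.* The complementarity rows of (2), together with A4, give

$$
\begin{aligned}
s_i(x+\alpha\Delta x)&\ge s_i\,(1-\alpha-\alpha\Delta z_i/z_i)+\alpha\mu/z_i &&(i\in\mathcal B),\\
z_i+\alpha\Delta z_i&=z_i\,(1-\alpha-\alpha\nabla s_i^\top\Delta x/s_i)+\alpha\mu/s_i &&(i\notin\mathcal B).
\end{aligned}
$$

Both parentheses are nonnegative at $\alpha=1-C_0D$, for a suitable constant $C_0$. The binding multipliers and the nonbinding slacks change by factors $1+O(D)$. At this $\alpha$, the point is therefore interior, and all complementarity products are at least $(1-O(D))\mu\ge\mu/2$.

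By compactness $\alpha_N$ exists, and $\alpha_N\ge1-C_0D$. The bound on $\sigma$ follows from (N) and the boundedness of $z$. The last claim follows from (4) and Lemma 3.1. □

**Theorem 3.1** *Assume* A1, A2′, A3, A4. *Fix $c,\gamma>0$ and $p\in[2,9/4]$, and use $\mu_k=c\phi_k^p$ with rule* (N). *From every $\gamma$-centered point sufficiently close to $w_*$, Algorithm* 2.1 *is well defined and converges to a KKT point with primal part $x_*$. There is a constant $C$ such that, for all $k$,*

$$
\phi_{k+1}\le\phi_k^{\lambda(p)}\quad\text{if }p>2,\qquad\qquad \phi_{k+1}\le C^{k+1}\phi_k^2\quad\text{if }p=2 .
$$

*In both cases the order is at least $\lambda(p)$.*

*Proof* Write $\lambda=\lambda(p)$, $\sigma_k=\sigma(w_k)$, $D_k=\phi_k^2/\sigma_k$, and $E_k=\phi_k^{3-\lambda}/\sigma_k$. As long as Lemma 3.2 applies, there is $C_1\ge1$ with

$$
\phi_{k+1}\le C_1\phi_kD_k=C_1E_k\phi_k^\lambda,\qquad \sigma_{k+1}\ge\phi_k^p/C_1 .
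$$

Since $p=\lambda(3-\lambda)$, this gives

$$
E_{k+1}\le C_1(C_1E_k)^{3-\lambda},\qquad E_0\le\phi_0^{2-\lambda}/\gamma .
$$

If $p>2$, then $3-\lambda>1$ and $E_0$ is as small as we wish. Hence $E_{k+1}\le E_k\le1/C_1$. Consequently $\phi_{k+1}\le\phi_k^\lambda$ and $D_k\le\phi_k^{1/2}$.

If $p=2$, then $E_k\le C_1^{2k}/\gamma$, which gives the stated estimate. In addition, $D_{k+1}\le C_1^3D_k^2$ and $D_0\le\phi_0/\gamma$. Thus $\log(1/\phi_k)$ grows faster than linearly in $k$, and the order is at least two.

In either case, the bounds on $\sum_kD_k$ and on the path length $\sum_k\|\Delta w_k\|$ tend to zero with $\phi_0$. By induction, Lemma 3.2 applies at every iteration, and the iterates converge to a point of $\mathcal S$ near $w_*$. □

## 4 Runs that attain the bound

### 4.1 A family of problems

For $N\ge3$, take indices modulo $N$ and define the symmetric matrix $M$ by

$$
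(M\xi)_j=\xi_j+\tfrac14(\xi_{j-1}+\xi_{j+1}).
$$

Its eigenvalues lie in $[1/2,3/2]$. With $x=(\xi,\eta)\in\mathbb R^N\times\mathbb R^N$, consider

$$
\min\ \tfrac12\xi^\top\big(M^{-1}+\tfrac12I\big)\xi+\sum_j\eta_j
\quad\text{s.t.}\quad -\eta_j\le0,\quad -\eta_j-\tfrac12\xi_j^2\le0\quad\text{for all }j. \tag{$P_N$}
$$

The second family of constraints is concave and redundant. Without it, the problem is a convex quadratic program to which the theorem of [7] applies.

Denote the multipliers of the two families by $u$ and $v$, and put $\zeta=v-e/2$ and $H=M^{-1}-\operatorname{diag}(\zeta)$. Then

$$
\nabla_\xi\ell=H\xi,\qquad\nabla_\eta\ell=e-u-v .
$$

The solution is $x_*=0$, with multiplier set $\{u,v\ge0:u+v=e\}$. On this whole set $H\succeq I/6$, so second order sufficiency holds at every multiplier. The direction $(0,e)$ verifies MFCQ. Hence A1, A2′, A3, A4 hold at the point $w_*$ with $u=v=e/2$.

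Newton steps preserve the equation $u+v=e$. At an interior point satisfying it, write $\xi^+=\xi+\Delta\xi$, $\eta^+=\eta+\Delta\eta$, and $d=\Delta v=-\Delta u$. System (2) is equivalent to

$$
\xi^+=M(d\circ\xi+\zeta\circ\xi^+), \tag{5}
$$

$$
W_jd_j=\tfrac12\xi_j^2-\xi_j\xi_j^++\mu\Big(\frac1{v_j}-\frac1{u_j}\Big),\qquad
W_j=\frac{\eta_j}{u_j}+\frac{\eta_j+\xi_j^2/2}{v_j}, \tag{6}
$$

$$
\eta_j^+=(\mu+\eta_jd_j)/u_j . \tag{7}
$$

Indeed, (5) restates $H\xi^+=d\circ\xi$, and (7) is the complementarity row of the bound. The row of the concave constraint is

$$
v_j\big(\eta_j^++\xi_j\xi_j^+-\tfrac12\xi_j^2\big)+\big(\eta_j+\tfrac12\xi_j^2\big)d_j=\mu,
$$

which together with (7) gives (6). Eliminating $\xi^+$ leaves a system for $d$ with the positive definite matrix $\operatorname{diag}(W)+\operatorname{diag}(\xi)H^{-1}\operatorname{diag}(\xi)$. The step is therefore unique and depends continuously on the data.

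**Lemma 4.1** *At an interior point of $(P_N)$, suppose that $\mu\le1/2$ and $\eta\le e/2$. Suppose also that all multipliers lie in $[3/8,5/8]$ and that their Newton corrections have modulus at most $1/8$. If* (N) *defines a step size $\alpha_N$, then* (R) *gives a step size at least $\alpha_N$.*

*Proof* The multipliers stay positive for $\alpha\le2$, and $\tau\ge1/2$, so they do not restrict the step. A concave constraint cannot become active before the corresponding bound. Finally, suppose that $\eta_j+\alpha\Delta\eta_j$ vanishes at $\bar\alpha>0$. Its value at $\alpha_N$ is at least $\mu/2$, so $\alpha_N/\bar\alpha\le1-\mu/(2\eta_j)\le\tau$. □

### 4.2 Traveling waves

For the rest of this section $N=10$, and all implied constants are absolute unless stated otherwise. The small absolute constant $\kappa>0$ is fixed by Lemma 4.2 below.

Given an index $m$, called the *front*, we say that the index $m-i$ is in *position* $i\in\{0,\dots,9\}$. For parameters $\nu,\varepsilon>0$, put

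$$
X=\|\xi\|_\infty,\qquad D=\frac{X^2}{\nu},\qquad r_j=\frac{\nu|\xi_j|^3}{\eta_jX^3}.
$$

We call $(\xi,\eta)$ a *wave* with front $m$ and parameters $(\nu,\varepsilon)$ if the following conditions hold.

**(W1)** $\nu\le\eta_j\le X\le1/2$ for all $j$, and $\nu\le\kappa X$.

**(W2)** In position $0$, $|\xi_j|\ge X/5$ and $\eta_j\le3\nu$.

**(W3)** In position $1$, $|\xi_j|\ge\varepsilon^{1/8}X$. In positions $1$ and $2$, $r_j\le\varepsilon^{0.35}$.

**(W4)** In position $i\ge3$, $|\xi_j|\le\varepsilon^{a_i}X$, where

$$
(a_3,\dots,a_9)=(0.17,\ 0.17,\ 0.25,\ 0.25,\ 0.37,\ 0.37,\ 0.55).
$$

At an interior point with $u+v=e$, condition W1 implies $\phi\asymp X$.

**Lemma 4.2** *Let $(\xi,\eta)$ be such a wave, let $u+v=e$, and suppose that $\mu\asymp\varepsilon X^2$. Assume that, for some $b>0$,*

$$
\|\zeta\|_\infty\le b,\qquad D\le\kappa b,\qquad b\le\kappa\varepsilon,\qquad\varepsilon\le\kappa. \tag{8}
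$$

*If $\kappa$ is small enough, then both* (N) *and* (R) *take the unit step. The numbers $X_+=\|\xi^+\|_\infty$ and $D_+=X_+^2/\mu$ satisfy*

$$
\|d\|_\infty\asymp D,\qquad X_+\asymp DX,\qquad X^2\le X_+\le X,\qquad D_+\asymp D^2/\varepsilon\le\kappa^2D. \tag{9}
$$

*Furthermore, $(\xi^+,\eta^+)$ is a wave with front $m+1$ and parameters $(\mu,\varepsilon_+)$, for every $\varepsilon_+$ such that*

$$
\varepsilon^2\le\varepsilon_+\le\kappa,\qquad b\le\kappa\,\varepsilon_+^{0.55}. \tag{10}
$$

*Proof* In this proof, $o(1)$ denotes a quantity that tends to zero uniformly as $\kappa\to0$.

*The multiplier step.* We have $u_j,v_j=1/2+O(b)$ and $\xi_j^2\le D\eta_j$, so $W_j=(4+o(1))\eta_j$. Equation (5) gives $X_+\lesssim\|d\|_\infty X$, and then (6) gives $\|d\|_\infty\lesssim D(1+\|d\|_\infty)$. Hence $\|d\|_\infty\lesssim D$ and $X_+\lesssim DX$. Substituting these bounds in (6), we find

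$$
\eta_jd_j=\big(\tfrac18+o(1)\big)\xi_j^2+O(bX^2), \tag{11}
$$

and therefore

$$
|d_j\xi_j|=DX\Big[\big(\tfrac18+o(1)\big)r_j+O(b)\Big]. \tag{12}
$$

In position $0$, W1 and W2 give $1/375\le r_j\le1$. In the other positions, W1, W3, and W4 give $r_j\le\varepsilon^{\beta}$, with the following exponents.

| position | 1, 2 | 3, 4 | 5, 6 | 7, 8 | 9 |
|---|---|---|---|---|---|
| $\beta$ | 0.35 | 0.51 | 0.75 | 1.11 | 1.65 |

*The new $\xi$.* By (5), $\xi^+=M(d\circ\xi)+O(bDX)$. Put $T=|d_m\xi_m|$, so that $T\asymp DX$ and $|d_m|\asymp D$. Then

$$
|\xi_m^+|=(1+o(1))T,\qquad|\xi_{m\pm1}^+|=\big(\tfrac14+o(1)\big)T,
$$

and the other components are $o(1)T$. Thus $X_+=|\xi_m^+|\asymp DX$. Since $D\ge X/\kappa$, we also have $X_+\gtrsim X^2/\kappa$. This proves (9).

Consider an index $j$ whose new position is $i\ge3$. It and its two neighbors had old positions $i-2,i-1,i$. By the table, all three exponents are at least $2a_i+0.01$. Hence (12) and (10) give

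$$
|\xi_j^+|/X_+\lesssim\varepsilon^{2a_i+0.01}+b\le(\kappa^{0.01}+\kappa)\,\varepsilon_+^{a_i},
$$

which proves W4 for the new point.

*The new $\eta$.* Since $bX^2=o(1)\mu$, equations (7) and (11) yield

$$
\eta_j^+=(2+o(1))\mu+\big(\tfrac14+o(1)\big)\xi_j^2. \tag{13}
$$

Thus $\mu<\eta_j^+\lesssim X^2\lesssim\kappa X_+$ and $\mu\lesssim\varepsilon\kappa X_+$, which gives W1.

The new front $m+1$ had position $9$. There $\xi_{m+1}^2\le\varepsilon^{1.1}X^2=o(1)\mu$, so $\eta_{m+1}^+<3\mu$. This gives W2.

The new positions $1$ and $2$ are occupied by $m$ and $m-1$. For these two indices $|\xi_j|\ge\varepsilon^{1/8}X$, so (13) gives

$$
\mu/\eta_j^+\lesssim\varepsilon^{3/4}\le\kappa^{0.05}\varepsilon_+^{0.35}.
$$

Together with $|\xi_m^+|=X_+$, this proves W3.

Finally, (13) shows that all complementarity products after the unit step exceed $\mu/2$. Rule (N) takes this step, and so does (R) by Lemma 4.1. □

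### 4.3 The slow runs

**Theorem 4.1** *There are absolute constants $c_0,\gamma>0$ with the following property. Let $0<c\le c_0$, and apply Algorithm* 2.1 *to $(P_{10})$ with rule* (N) *or* (R). *In each case below, there are $\gamma$-centered starting points arbitrarily close to $w_*$ from which the method takes only unit steps and converges to $w_*$.*

(i) *If $\mu_k=c\phi_k^p$ with $2\le p\le9/4$, then*

$$
\phi_{k+1}\asymp\frac{\phi_k^3}{\mu_{k-1}}\quad(k\ge1),\qquad\lim_{k\to\infty}\frac{\log\phi_{k+1}}{\log\phi_k}=\lambda(p).
$$

(ii) *If $\mu_k=c\phi_k^2$, then $\phi_{k+1}/\phi_k^2$ at least doubles at every iteration. This doubling holds on an open set of starting points containing those of* (i).

(iii) *If $\mu_k=\phi_k^4/(c\mu_{k-1})$, with a suitable $\mu_{-1}>0$, then $\mu_k\le\phi_k^2$ for all $k$, and*

$$
\|w_{k+1}-w_*\|\asymp c\,\|w_k-w_*\|,\qquad\phi_k=\exp(-\Theta(k^2)).
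$$

The restriction $c\le c_0$ in (i) and (ii) is only a normalization. Multiplying the objective and the multipliers by $t\in(0,1)$ multiplies $F$ by $t$ and replaces $c$ by $ct^{p-1}$. Hence Theorem 3.1 is sharp for every $c>0$, including the geometric growth of its constant when $p=2$.

*Proof* We use superscripts for the iterates of $\xi,\eta,\zeta,d$. Put

$$
X_k=\|\xi^k\|_\infty,\qquad\nu_0=\mu_{-1}=\kappa X_0,\qquad\nu_k=\mu_{k-1},\qquad D_k=X_k^2/\nu_k .
$$

Define

$$
\begin{aligned}
\varepsilon_k&=cX_k^{p-2}, & b_k&=\varepsilon_k^{5/4} &&\text{in cases (i) and (ii)},\\
\varepsilon_k&=D_k/c, & b_k&=\sqrt c\,\varepsilon_k &&\text{in case (iii)}.
\end{aligned}
$$

In all cases, $\mu_k\asymp\varepsilon_kX_k^2$ whenever $\phi_k\asymp X_k$. We choose $c_0$ small in terms of $\kappa$, and then $X_0$ small in terms of $c$. Start with

$$
\xi^0_0=X_0,\qquad\xi^0_{-1}=\varepsilon_0^{1/8}X_0,\qquad\xi^0_j=0\text{ otherwise},\qquad\eta^0=\nu_0e .
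$$

This is a wave with front $0$ and parameters $(\nu_0,\varepsilon_0)$. Together with any multipliers satisfying $u+v=e$ and $\|\zeta\|_\infty\le b_0$, it is $\gamma$-centered for an absolute $\gamma$. It remains to choose $\zeta^0$ in the cube $Q=[-b_0,b_0]^{10}$.

*An auxiliary iteration.* At iteration $k$, project $\zeta^k$ onto $[-b_k,b_k]^{10}$. Use the projected multipliers to compute $\phi_k$, $\mu_k$, and the solution of (5)–(7). Then set

$$
\xi^{k+1}=\xi^+,\qquad\eta^{k+1}=\eta^+,\qquad\zeta^{k+1}=\zeta^k+d^k .
$$

We show by induction that Lemma 4.2 applies at every iteration. The bound on the multipliers in (8) holds by construction.

In cases (i) and (ii), we have $\varepsilon_k\le c$ and $b_k\le c^{1/4}\varepsilon_k$. The inequality $X_{k+1}\ge X_k^2$ gives $\varepsilon_{k+1}\ge\varepsilon_k^2$, and hence $b_k\le c^{0.15}\varepsilon_{k+1}^{0.55}$. For the remaining condition we maintain

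$$
D_k\le c^3X_k^{1/2}. \tag{14}
$$

This holds initially, since $D_0=X_0/\kappa$. If it holds at $k$, then (9) and $p\le9/4$ give

$$
X_{k+1}^{3/2}\lesssim c^{9/2}X_k^{9/4}\lesssim c^{7/2}\mu_k,
$$

which implies (14) at $k+1$ for small $c$. Since $b_k\ge c^{5/4}X_k^{1/2}$, we obtain $D_k\le c^{7/4}b_k$. Thus (8) and (10) hold.

In case (iii), $D_k=\sqrt c\,b_k$ and $b_k=\sqrt c\,\varepsilon_k$, and (9) gives $\varepsilon_{k+1}\asymp c\,\varepsilon_k$. The numbers $\varepsilon_k$ therefore decrease from $\varepsilon_0=X_0/(\kappa c)$. For small $X_0$, (8) and (10) hold again.

In all cases, (9) now implies

$$
\sum_{l\ge k}\|d^l\|_\infty\lesssim D_k\le\kappa b_k . \tag{15}
$$

Taking $\kappa$ small enough, the sum is at most $b_k$.

*Removing the projection.* Each $d^l$ is a continuous function of $\zeta^0\in Q$. The series $\sum_ld^l$ converges uniformly, because $D_{l+1}\le D_l/2$. By (15), the continuous map $\zeta^0\mapsto-\sum_ld^l$ sends $Q$ into itself. Brouwer's theorem provides a fixed point, for which

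$$
\zeta^k=-\sum_{l\ge k}d^l\qquad\text{for all }k .
$$

By (15), the projection never acts. The auxiliary sequence is thus a run of Algorithm 2.1 with unit steps.

Since $\|d^k\|_\infty\asymp D_k$, $D_{k+1}\lesssim\kappa^2D_k$, and $X_k\le\kappa D_k$, this run satisfies

$$
\|w_k-w_*\|\asymp D_k,\qquad\phi_{k+1}\asymp D_k\phi_k\asymp\phi_k^3/\mu_{k-1}. \tag{16}
$$

In particular, $w_k\to w_*$, and $w_0\to w_*$ as $X_0\to0$.

*The rates.* In case (i), put $\lambda_k=\log\phi_{k+1}/\log\phi_k$. By (16),

$$
\lambda_k=3-p/\lambda_{k-1}+o(1)\qquad(k\to\infty).
$$

By (9) and (14), the lower and upper limits of $\lambda_k$ lie in $[3/2,2]$. Both are fixed points of the increasing continuous map $\lambda\mapsto3-p/\lambda$. Its only fixed point in that interval is $\lambda(p)$.

In case (ii), (16) reads $\phi_{k+1}/\phi_k^2\asymp c^{-1}\phi_k/\phi_{k-1}^2$, which gives the doubling for small $c$. Here $b_k=c^{5/4}$ is constant. By (15), the projection never acts on a run from a wave satisfying (14) and $\|\zeta\|_\infty<b_0/2$, so no fixed point is needed. The constructed iterate $w_1$ satisfies these inequalities and W1–W4 strictly. For all starting points near $w_0$, the unit step is still accepted, lands on $u+v=e$, and depends continuously on the starting point. This proves the claim about an open set.

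In case (iii), $\mu_k\asymp\varepsilon_k\phi_k^2$ with $\varepsilon_k$ small, and $D_{k+1}\asymp cD_k$. Both conclusions follow from (16). □

## 5 The case $p>9/4$

For $p>9/4$, the map $\lambda\mapsto3-p/\lambda$ has no fixed point, and the same mechanism brings the exponent down to one in finitely many iterations. Define $\lambda_0=2$ and $\lambda_k=3-p/\lambda_{k-1}$. While $1<\lambda_{k-1}\le2$,

$$
\lambda_{k-1}-\lambda_k=\frac{(\lambda_{k-1}-3/2)^2+p-9/4}{\lambda_{k-1}}\ge\frac{p-9/4}{2}.
$$

Hence there is a first index $K\ge1$ with $\lambda_K\le1$.

**Theorem 5.1** *Let $p>9/4$, $c>0$, and $N=2K+3$. Apply Algorithm* 2.1 *to $(P_N)$ with $\mu_k=c\phi_k^p$ and rule* (N) *or* (R), *starting from*

$$
\xi_0=t,\qquad\xi_j=0\ \ (j\ne0),\qquad\eta=te,\qquad u=v=e/2 .
$$

*These points are $\gamma$-centered for a fixed $\gamma>0$, and $w_K\to w_*$ as $t\to0$. There is $\theta>0$ such that, for all small $t>0$,*

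$$
\phi_{K+1}\ge\theta\,\phi_K .
$$

*This holds for every step size in iteration $K$ that gives an interior point.*

*Proof* Implied constants may now depend on $p$ and $c$, and limits refer to $t\to0$. At the starting point $\sigma=t\asymp\phi$, which gives the centering. Number the indices $-K-1,\dots,K+1$.

Put $L_0=1$ and $L_{k+1}=\lambda_kL_k$, so that $L_{k+1}=3L_k-pL_{k-1}$ for $1\le k\le K$. Let $\nu_0=t$ and $\nu_k=\mu_{k-1}$. We prove the following statements about the $k$th iterate by induction.

(a) For $k\le K$: $w_k\to w_*$, $\xi_j=0$ for $|j|>k$, and $\zeta_j=0$ for $|j|\ge k$.

(b) For $k\le K$: $|\xi_k|\asymp\phi_k\asymp t^{L_k}$.

(c) For $k<K$: $\sigma(w_k)\asymp\nu_k$, and $\eta_j\asymp\nu_k$ for $|j|\ge k$.

They hold for $k=0$. Whenever (a) holds, equations (5)–(7) give $d_j=0$ and $\eta_j^+=2\mu_k$ for $|j|>k$. They also give $\xi_j^+=0$ for $|j|>k+1$, and

$$
\xi_{k+1}^+=\tfrac14d_k\xi_k,\qquad W_kd_k=\tfrac12\xi_k^2-\xi_k\xi_k^+. \tag{17}
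$$

Here the subscripts on $\xi$, $d$, and $W$ denote components.

*Iterations $k<K$.* By (b) and (c),

$$
D_k=\phi_k^2/\sigma(w_k)\asymp t^{L_{k+1}-L_k}\to0 .
$$

Lemmas 3.2 and 4.1 show that $\Delta w_k\to0$, that $\alpha_k\to1$, and that $\|\xi^+\|$ and $\phi_{k+1}$ are $O(\phi_kD_k)$. Since $W_k\asymp\nu_k$, equation (17) gives $d_k\asymp D_k$ and $|\xi_{k+1}^+|\asymp\phi_kD_k\asymp t^{L_{k+1}}$. This proves (a) and (b) at $k+1$.

To bound the slacks, put $\omega_j=\eta_j/(u_jW_j)\in(0,1)$. From (6) and (7),

$$
\eta_j^+=\mu_k\Big(\frac{1-\omega_j}{u_j}+\frac{\omega_j}{v_j}\Big)+\omega_j\big(\tfrac12\xi_j^2-\xi_j\xi_j^+\big)\ \ge\ (2-o(1))\mu_k-\tfrac12\|\xi^+\|_\infty^2. \tag{18}
$$

Moreover, $\|\xi^+\|_\infty^2/\mu_k\asymp t^{L_{k+2}-L_{k+1}}$. If $k+1<K$, this ratio tends to zero. The unit step is then accepted, and (c) holds at $k+1$.

If $k=K-1$, we have instead $\mu_k\lesssim\phi_K^2$. Put $\beta=\|\xi^+\|_\infty^2/\sigma(w_k)$, so that $\beta\asymp D_k^3\to0$. By (18),

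$$
\beta\eta_j+(1-\beta)\eta_j^+\ge(2-o(1))\mu_k\qquad\text{for all }j .
$$

Thus $1-\beta$ is acceptable for (N), and either rule gives $\alpha_k\ge1-\beta$. At the iterate $w_K$, it follows that

$$
\eta_K\lesssim\beta\nu_{K-1}+\mu_{K-1}\lesssim\phi_K^2 .
$$

*Iteration $K$.* The last bound and (b) give $W_K\lesssim\xi_K^2$. For $\alpha\in(0,1]$, let $\xi'=(1-\alpha)\xi+\alpha\xi^+$. Equation (17) yields the identity

$$
\xi'_K+\frac{4W_K}{\xi_K^2}\,\xi'_{K+1}=\Big(1-\frac\alpha2\Big)\xi_K .
$$

Hence $\|\xi'\|\gtrsim|\xi_K|\asymp\phi_K$. At any interior point with $u+v=e$ we have $H\succeq I/6$. Therefore $\phi_{K+1}\ge\|\xi'\|/6\gtrsim\phi_K$. □

## 6 Concluding remarks

Under LICQ, the theorem of [7] treats all barrier parameters $O(\phi_k^2)$ alike. Under MFCQ they behave differently. Among the rules $\mu_k=c\phi_k^p$ with $p\ge2$, only $p=2$, the exponent used in the experiments of [7], keeps a uniform guarantee of order two. The worst-case order falls to $3/2$ at $p=9/4$, and beyond that value there is no uniform superlinear estimate.

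Concavity plays two roles. It supplies the long steps needed in Theorem 3.1, and it also admits the steps that sustain the wave. By (11), the linearized slack $(\mu-(\eta_m+\xi_m^2/2)d_m)/v_m$ of the concave constraint at the front is negative. A slack variable would therefore block the unit step, while the feasible method accepts it.

The results have the following limits.

- Theorem 3.1 is proved for rule (N). We do not know whether the same order is guaranteed under the ratio test.
- The runs in Theorem 4.1(i) and (iii) come from a fixed point argument. We do not claim that their starting points are typical.
- Theorem 4.1(ii) concerns the residual, or equivalently the distance to the solution set. For $p=2$, (9) and (16) show that the constructed iterates still converge q-quadratically to their own limit.
- Theorem 5.1 excludes uniform estimates such as the one in [7], but it does not determine the eventual rate of individual runs for $p>9/4$.
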